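# The Price of Weakening Independent Monitoring to Non-Informative Censoring for Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent monitoring and non-informative censoring lead to the same likelihood for interval-censored data, so the weaker assumption appears to cost nothing. We show that it has a polynomial price and determine the worst case up to logarithmic factors. We consider estimation of a CDF value from $n$ Case-$K$ observations without covariates. Here $K$ is fixed, and the conditional probability of each visit schedule is within a factor $1\pm\gamma$ of a discrete reference design, with $0<\gamma\le1/2$. On every design, if the minimax error under independent monitoring is $\varepsilon$, then under non-informative censoring the minimizer of the logarithmic score has error at most $\sqrt\varepsilon$, up to logarithms of $n$. The square root is necessary for every $K\ge2$ and every $\gamma$: on a design with at most $\sqrt n$ visit times, the two minimax errors are $n^{-1/2}$ and, up to logarithms, $n^{-1/4}$. On that design, the score minimizer can have the slower rate even when monitoring is independent. We also characterize the finite designs on which the two assumptions can be told apart, and prove a detection limit for every calibration metric.

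## 1. Introduction

In a study with periodic examinations, an event time $Y$ is only known to lie between two consecutive visits. Inference about its CDF $F$ therefore needs an assumption on how the visits are related to $Y$. Three assumptions are in common use. From strongest to weakest, they are independent monitoring, non-informative censoring, and the constant-sum assumption.

Yanagisawa & Akiyama (2026) proved that the first two assumptions coincide when each subject has one visit, and gave an example with two visits in which they differ. They also established strict properness of the interval-censored logarithmic score under the weakest assumption, and recommended methods that do not rely on independence. This raises the question of whether the difference between the assumptions has any statistical consequence.

Classical theory suggests that it has none. Under each assumption the likelihood is the same function of $F$, multiplied by a factor that involves only the censoring mechanism. The maximum likelihood estimator and the Fisher information for $F$ are the same.

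We show that the difference can nevertheless square the required sample size. We compare the assumptions on the same design and with the same observations, and we allow the schedule to depend on $Y$ only through a factor $1\pm\gamma$. For a fixed number $K$ of visits, our contributions are as follows.

1. On every discrete design, the minimax error for $F(y)$ under non-informative censoring is at most the square root of that under independent monitoring, up to logarithms (Theorem 4.1).
2. For $K\ge2$, the square root is attained on a design that depends on $n$ (Theorem 4.2). On this design the score minimizer can have error about $n^{-1/4}$ under independent monitoring, while an estimator built from simple counts has error $O(n^{-1/2})$ (Theorem 4.4).
3. On a finite design, the assumptions are observationally different exactly when some time occupies different positions in two schedules (Proposition 3.4).
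4. For $K\ge2$, there are designs on which independence makes a calibration error estimable to order $n^{-1/2}$, while under non-informative censoring an error of order $n^{-1/3}$ can escape every test (Theorem 5.2).

## 2. Interval-Censored Data

Let $Y$ take values in $(0,\infty)$ with an arbitrary CDF $F$. For $I=(l,r]$, write $F(I)=F(r)-F(l)$.

### 2.1. Case-K Data and Designs

A *schedule* is a vector $\mu$ of times $0<\mu_1<\dots<\mu_K<\infty$. Its *cells* are the intervals $(0,\mu_1],(\mu_1,\mu_2],\dots,(\mu_K,\infty)$, and $I_\mu(t)$ is the cell containing $t$. A subject with random schedule $M$ yields the interval $(L,R]=I_M(Y)$. We observe the intervals $I_1,\dots,I_n$ of $n$ i.i.d. subjects. Unless stated otherwise, our results hold whether or not the schedules are also recorded.

A *design* is a probability distribution $\pi$ on a countable set of schedules. Let $J$ be the set of their cells, and put

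$$k_\pi(I)=\pi\{\mu: I\text{ is a cell of }\mu\},\qquad \nu=\sum_\mu\pi(\mu)\sum_{j=1}^K\delta_{\mu_j}.$$

### 2.2. The Logarithmic Score

The interval-censored logarithmic score of a CDF $G$ is $-\log G(I)$. Let $\hat F$ be any minimizer of $-\sum_i\log G(I_i)$ over all CDFs. This is the nonparametric maximum likelihood estimator of Turnbull (1976).

## 3. Assumptions on the Censoring Mechanism

A *mechanism* is a kernel $Q(\mu\mid t)=\Pr(M=\mu\mid Y=t)$ on the support of $\pi$. For $0<\gamma\le1/2$, we call it *$\gamma$-close to $\pi$* if $|Q(\mu\mid t)/\pi(\mu)-1|\le\gamma$ for all $\mu$ and $t$.

### 3.1. Independent Monitoring

**Assumption 3.1.** $Q(\mu\mid t)$ does not depend on $t$.

### 3.2. Non-Informative Censoring

**Assumption 3.2.** For each $I\in J$, the probability $\Pr((L,R]=I\mid Y=t)$ has the same value $k(I)$ for all $t\in I$.

By Bayes' rule, this is the usual condition that observing $I$ has the same effect on the law of $Y$ as conditioning on $Y\in I$.

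### 3.3. The Constant-Sum Assumption

**Assumption 3.3.** There is a function $k:J\to[0,\infty)$ such that

$$\Pr((L,R]=I)=F(I)k(I),\qquad \sum_{I\ni t}k(I)=1\quad\text{for all }t>0.\tag{1}$$

We call a function satisfying the second identity a *unit flow*. For finite $J$, the sum in (1) is constant in $t$ exactly when $k$ is *conserved*: at each visit time, the intervals that end there and those that start there have equal total weight.

A unit flow satisfies $\sum_IG(I)k(I)=1$ for every CDF $G$. Hence, if $P(I)=F(I)k(I)$, Jensen's inequality gives

$$\sum_IP(I)\log\frac{G(I)}{F(I)}\le0,\tag{2}$$

with equality only if $G(I)=F(I)$ whenever $P(I)>0$. This is the strict $LR$-properness in Theorem 4.8 of Yanagisawa & Akiyama (2026).

### 3.4. Relationship between the Assumptions

Each assumption implies the next. Conversely, every unit flow $k$ is realized by the non-informative mechanism

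$$Q(\mu\mid t)=\pi(\mu)\,\frac{k(I_\mu(t))}{k_\pi(I_\mu(t))}.\tag{3}$$

This is a version of an equivalence due to Oller et al. (2004). The mechanism (3) is $\gamma$-close to $\pi$ if $|k/k_\pi-1|\le\gamma$. Under (3), the law of $M$ given the observed interval depends only on $\pi$, so recording $M$ adds no information.

The three assumptions are often described as empirically indistinguishable (Lawless, 2004; Yanagisawa & Akiyama, 2026). For fixed $K$, this depends on the design. Say that a time has *rank* $j$ if it is the $j$th visit of some schedule in the support of $\pi$.

**Proposition 3.4.** *Let $\pi$ have finite support.*

*(a) If every visit time has only one rank, then every unit flow on $J$ arises from independent Case-$K$ monitoring.*

*(b) Otherwise, let $F(I)>0$ for all $I\in J$. For every $\gamma$, some $\gamma$-close non-informative mechanism yields a law of $(L,R)$ that independent Case-$K$ monitoring cannot produce with any CDF.*

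The proof is in Appendix A. Part (a) covers $K=1$.

## 4. The Price of Non-Informative Censoring

Fix $\pi$, $\gamma$ and $y\in(0,\infty)$. Define

$$\varepsilon_{\rm ind}=\inf_{\hat\theta}\ \sup_{F,Q}\ \mathbb E\,|\hat\theta-F(y)|,$$

where $Q$ ranges over the $\gamma$-close mechanisms satisfying Assumption 3.1. Define $\varepsilon_{\rm ni}$ in the same way with Assumption 3.2. Estimators may depend on $\pi$ and $\gamma$. Clearly $\varepsilon_{\rm ind}\le\varepsilon_{\rm ni}$.

### 4.1. An Upper Bound for Every Design

**Theorem 4.1.** *Let $\pi$ be any Case-$K$ design and let $n\ge16$. Suppose Assumption 3.3 holds with $|k/k_\pi-1|\le1/2$. With probability at least $1-1/n$, simultaneously for all $y$,*

$$|\hat F(y)-F(y)|\le C_K(\log n)^{1/4}(\log\log n)\sqrt{\varepsilon_{\rm ind}},$$

*where $\varepsilon_{\rm ind}$ is evaluated at $y$ and $C_K$ depends only on $K$. Moreover,*

$$\varepsilon_{\rm ni}\le C_K(\log n)^{1/4}(\log\log n)\sqrt{\varepsilon_{\rm ind}}.$$

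No smoothness of $F$ and no separation between visits is required. The proof is in Appendix B.1.

### 4.2. A Matching Lower Bound

**Theorem 4.2.** *Fix $K\ge2$, $\gamma\in(0,1/2]$ and $y$. There are $c,C>0$ such that, for every sufficiently large $n$, some Case-$K$ design $\pi_n$ with at most $\sqrt n$ visit times and $\pi_n\{\mu_1=y\}\ge1/4$ satisfies*

$$\varepsilon_{\rm ind}\le Cn^{-1/2},\qquad \varepsilon_{\rm ni}\ge c\,n^{-1/4}(\log n)^{-10}.$$

*The first bound uses only the observed intervals. The second holds even if the schedules are recorded.*

Thus the exponent $1/2$ in Theorem 4.1 cannot be improved. Taking a union over designs gives a model that does not change with $n$.

**Corollary 4.3.** *Fix $K\ge2$, $\gamma$ and $y$, and suppose the schedules are recorded. Consider all mechanisms that are $\gamma$-close to some design with $\pi\{\mu_1=y\}\ge1/4$. The minimax error for $F(y)$ has order $n^{-1/2}$ under independent monitoring, and is $n^{-1/4}$ up to logarithmic factors under non-informative censoring.*

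**Why the assumptions differ.** In $\pi_n$, one cohort has its first visit at $y$. Its second visits occur at times that other subjects use only as first visits. Membership in the cohort can therefore be read from $(L,R)$, and under independence the cohort is a random sample.

Under non-informative censoring, the flow only has to be conserved at each time, regardless of rank. It can leak out of the cohort through chains of short intervals. The leak is identifiable, but it is a nonlinear function of about $\sqrt n$ small probabilities and cannot be estimated accurately. Appendices B.2 and B.3 give the proofs.

### 4.3. The Score Minimizer under Independent Monitoring

One might hope that $\hat F$ attains the faster rate when monitoring happens to be independent. This fails.

**Theorem 4.4.** *For the designs $\pi_n$ constructed in Theorem 4.2, there are absolutely continuous CDFs $F^\circ_n$ and $c>0$ with the following property. If $Y\sim F^\circ_n$ and $M\sim\pi_n$ are independent, then*

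$$\Pr\Big(\hat F(y)-F_n^\circ(y)\ge c\,n^{-1/4}(\log n)^{-8}\Big)\to1.$$

The proof is in Appendix B.4.

## 5. Calibration Metrics

For a continuous forecast $G$, the metric IC-Cal of Yanagisawa & Akiyama (2026) compares each level $u\in[0,1]$ with the mean of $\Pr_G(G(Y)\le u\mid Y\in I)$ over observed intervals $I$. They showed that it vanishes at the true CDF under non-informative censoring, and asked about the constant-sum assumption. For Case-$K$ data the answer is immediate from (1).

**Proposition 5.1.** *If $F$ is continuous and Assumption 3.3 holds, then the population IC-Cal of $F$ is zero.*

*Proof.* The mean equals $\sum_Ik(I)\Pr(F(Y)\le u,\,Y\in I)=\Pr(F(Y)\le u)=u$. ∎

The assumptions do affect how much miscalibration a metric can detect. If $G$ is strictly increasing near $y$, its true calibration error at level $u=G(y)$ is

$$\Pr(G(Y)\le u)-u=F(y)-G(y).$$

**Theorem 5.2.** *Fix $K\ge2$, $\gamma$ and $y$. There are $c,C>0$ such that, for every sufficiently large $n$, there exist a finite design $\pi$ with $\varepsilon_{\rm ind}\le Cn^{-1/2}$ and a continuous forecast $G$, strictly increasing near $y$, with the following property.*

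*Suppose a test accepts with probability at least $0.9$ when $Y\sim G$ and $M\sim\pi$ are independent. Then it accepts with probability at least $0.8$ under some $\gamma$-close non-informative mechanism and some $F$ with $|F(y)-G(y)|\ge cn^{-1/3}$.*

The proof is in Appendix B.5. We do not claim that this exponent is the worst possible.

## 6. Related Work

Identifiability under the three assumptions was studied by Betensky (2000) and Oller et al. (2004; 2007). Lawless & Babineau (2006) studied what can be estimated about an independent inspection process. Gill et al. (1997) and Cator (2004) examined when coarsening at random restricts the observed law. Our construction uses the idea, due to Gill et al., that an arbitrary observed law can be factored as in (1).

Estimation theory for Case-2 data includes Groeneboom & Wellner (1992), Birgé (1999), Geskus & Groeneboom (1999), and Groeneboom & Ketelaars (2011), under regularity conditions on the visit density. Yu et al. (1998) treat a fixed discrete design, Schick & Yu (2000) prove consistency for general designs, and Tang et al. (2012) treat Case-1 data on a growing grid. These works assume independent monitoring. We know of no earlier comparison of minimax rates under the two assumptions on a common design.

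The closest conceptual precedent is Robins & Ritov (1997), who showed that knowing an ignorable mechanism can matter greatly when covariates are high-dimensional. Zeng et al. (2024) quantify this for discrete covariates. Each block of our design resembles one of their strata. In our problem there are no covariates, the mechanism is unknown in both models, and the target is a single CDF value. The accumulation of small biases in Theorem 4.4 is in the tradition of Neyman & Scott (1948).

Our proofs use moment matching (Lepski et al., 1999; Wu & Yang, 2016), likelihood bracketing (Wong & Shen, 1995), two-point bounds (Donoho & Liu, 1991), and a level-set iteration modeled on De Giorgi's method for elliptic equations.

## 7. Conclusion

For fixed $K\ge2$ and mechanisms close to a discrete design, replacing independent monitoring by non-informative censoring can turn an error $\varepsilon$ into $\sqrt\varepsilon$, and can do no worse, up to logarithms. The logarithmic score is strictly proper under both assumptions, yet its minimizer can miss the accuracy that independence makes available.

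Our lower bounds are asymptotic and use designs with closely spaced visits. It remains open to close the logarithmic gap and to determine the price on each individual design.

## Appendix A. Relationship between the Assumptions

*Proof of Proposition 3.4.* (a) Start a Markov chain at $0$, and move from $l$ to $r$ with probability proportional to $k((l,r])$. By conservation and induction on rank, the chain uses each $I$ with probability $k(I)$. Each step raises the rank by one, so the chain makes exactly $K$ visits before reaching $\infty$. Run it independently of $Y$.

(b) Suppose $t=\mu_i=\mu'_j$ with $i<j$. Follow $\mu'$ up to $t$ and $\mu$ afterwards. This gives a partition $\mathcal P\subset J$ with more than $K+1$ cells. For small $a>0$, the unit flow $k=(1-a)k_\pi+a\mathbf 1_{\mathcal P}$ yields a $\gamma$-close mechanism through (3), and $\sum_Ik(I)>K+1$.

Suppose independent Case-$K$ monitoring with a CDF $G$ gives the same observed law. Its expected counting measure $k'$ of cells has total mass $K+1$. Applying (2) to both representations gives $G(I)=F(I)$ on $J$. Hence $k'=k$ on $J$, a contradiction. ∎

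For instance, the Case-2 example of Yanagisawa & Akiyama (2026, Appendix A.1) has $\sum_Ik(I)=49/15>3$. Its violation of independent Case-2 monitoring is visible from $(L,R)$ alone.

## Appendix B. Proofs

### B.1. Proof of Theorem 4.1

Constants in this subsection depend only on $K$. For nonnegative functions $U,V$ on $J$, put

$$h_k^2(U,V)=\sum_Ik(I)\big(\sqrt{U(I)}-\sqrt{V(I)}\big)^2.$$

Write $h_\pi$ when $k=k_\pi$, so that $h_\pi^2\le2h_k^2$. Total variation is at most Hellinger distance in this normalization. Applying this fact to the cells of each schedule gives, for any CDF $\Phi$,

$$\int(\Phi-F)^2\,d\nu\le K\,h_\pi^2(\Phi,F).\tag{4}$$

Let $D=\hat F-F$. Call a CDF $\Phi$ *competitive* if $\prod_i\Phi(I_i)\ge\prod_iF(I_i)$.

**Lemma B.1.** *If $\psi$ is nondecreasing and 1-Lipschitz with $\psi(0)=0$, then almost surely $\Phi=F+\psi(D)$ is a competitive CDF.*

*Proof.* Put $G=\hat F-\psi(D)$. For every interval $I$, both $\Phi(I)$ and $G(I)$ lie between $F(I)$ and $\hat F(I)$, and their sum is $F(I)+\hat F(I)$. Thus $\Phi$ and $G$ are CDFs, and $\Phi(I)G(I)\ge F(I)\hat F(I)$. Multiply over the sample and use $\prod_iG(I_i)\le\prod_i\hat F(I_i)$. ∎

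**Lemma B.2.** *With probability at least $1-1/n$, the following holds for all $N\ge1$. If a competitive $\Phi$ equals $F$ outside a union $S$ of at most $N$ intervals, then*

$$n\,h_k^2(\Phi,F)\le C\big(\sqrt{n\nu(S)\log n}+N\log n\big).$$

*Proof.* Using quantiles of $\nu$, partition $(0,\infty)$ into $O(n)$ intervals, called pieces, each a singleton or of $\nu$-mass at most $1/n$. Fix an integer $m\ge1$. The set $S$ and the half-lines $\{\Phi\ge j/m\}$, $1\le j\le m$, cut the line at no more than $m+2N$ places. Define a bracket $[\Phi^-,\Phi^+]$ as follows:

- on pieces split by a cut, use $[0,1]$;
- on other pieces outside $S$, use $[F,F]$;
- on other pieces inside $S$, use $[\lfloor m\Phi\rfloor/m,\ (\lfloor m\Phi\rfloor+1)/m]$.

Use the exact values $0$ and $1$ at $0$ and $\infty$. The bracket is determined by the positions of the cuts relative to the pieces. Hence it belongs to a deterministic family of size at most $(Cn)^{m+2N}$.

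Put $U((l,r])=\Phi^+(r)-\Phi^-(l)\ge\Phi((l,r])$. Since $k\le\frac32k_\pi$,

$$\sum_Ik(I)\big(U(I)-\Phi(I)\big)\le\beta:=3\Big(\frac{\nu(S)}m+\frac{m+2N}n\Big).$$

Let $\rho(U)=\sum_Ik(I)\sqrt{U(I)F(I)}$. By Markov's inequality,

$$\Pr\Big(\prod_iU(I_i)\ge\prod_iF(I_i)\Big)\le\rho(U)^n\le e^{-n(1-\rho(U))}.$$

Take a union bound, allotting probability $2^{-m-N}/n$ to the family indexed by $(m,N)$. With probability at least $1-1/n$, every bracket containing a competitive CDF satisfies $n(1-\rho(U))\le C(m+N)\log n$.

On the other hand, $h_k^2(U,\Phi)\le\beta$ and $\sum_Ik(I)U(I)\le1+\beta$. Therefore

$$2(1-\rho(U))\ge h_k^2(U,F)-\beta\ge\tfrac12h_k^2(\Phi,F)-2\beta.$$

Take $m=1+\lfloor\sqrt{n\nu(S)/\log n}\rfloor$. ∎

**Iteration over level sets.** Work on the event of Lemma B.2, and let $\eta\in(0,1]$. For each $j\ge0$ there is a union $S_j$ of at most $2/\eta$ intervals with

$$\{D>(2j+1)\eta\}\subset S_j\subset\{D>2j\eta\}.$$

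To construct it, consider each interval on which $\lfloor F/\eta\rfloor$ is constant, and include all its points at or after one of its points with $D>(2j+1)\eta$. The second inclusion holds because $\hat F$ is nondecreasing and $F$ varies by less than $\eta$ there.

Define

$$\Phi_j=F+\min\{(D-(2j+1)\eta)_+,\ \eta\}.$$

This CDF is competitive by Lemma B.1. It equals $F$ outside $S_j$ and $F+\eta$ on $S_{j+1}$. With $a_j=n\nu(S_j)$, inequality (4) and Lemma B.2 give, for some $C_1\ge1$,

$$\eta^2a_{j+1}\le Kn\,h_\pi^2(\Phi_j,F)\le C_1\big(\sqrt{a_j\log n}+\eta^{-1}\log n\big).\tag{5}$$

Put $a_*=4C_1^2\eta^{-4}\log n$ and $b_j=\max(1,a_j/a_*)$. Then $b_{j+1}\le\sqrt{b_j}$ and $b_0\le Kn$. For $j_*=\lceil\log_2\log(Kn)\rceil$ we obtain $b_{j_*}\le e$. By (5), for some $C_2\ge1$,

$$n\,h_\pi^2(\Phi_{j_*},F)\le C_2\,\eta^{-2}\log n.\tag{6}$$

**Comparison with independent monitoring.** Suppose $D(y)>(2j_*+2)\eta$, so that $\Phi_{j_*}(y)-F(y)=\eta$. Put $F_a=(1-a)F+a\Phi_{j_*}$. For $0\le a\le1/2$,

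$$h_\pi^2(F_{1/2},F_{1/2+a})\le 2a^2\sum_Ik_\pi(I)\frac{(\Phi_{j_*}(I)-F(I))^2}{\Phi_{j_*}(I)+F(I)}\le4a^2h_\pi^2(\Phi_{j_*},F).$$

Take $a=\eta/(4\sqrt{C_2\log n})$. By (6), the right side is at most $1/(4n)$.

Under independent monitoring with law $\pi$, the Hellinger distance between single observations is $h_\pi$, with or without the schedule. The two sample laws are thus within total variation $1/2$, and Le Cam's two-point bound gives

$$\varepsilon_{\rm ind}\ge\frac{a\eta}4=\frac{\eta^2}{16\sqrt{C_2\log n}}.$$

This is impossible if $\eta^2=17\sqrt{C_2\log n}\;\varepsilon_{\rm ind}$. For that choice we conclude $D(y)\le(2j_*+2)\eta$, which is also trivially true if $\eta>1$. The argument for $-D$ is the same, with "before" replacing "after" in the construction of $S_j$.

This proves the first assertion. Even uncensored data have minimax error at least $cn^{-1/2}$, so $\varepsilon_{\rm ind}\ge cn^{-1/2}$. The exceptional probability $1/n$ is therefore absorbed when taking expectations. ∎

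### B.2. The Design and a Perturbation Lemma

We describe the construction for $K=2$. For $K>2$, append the same $K-2$ late times $z_1<z_2<\cdots$ to every schedule. In all lower bounds, take $F(z_1)=1$ and $k=1$ on the appended cells. Then $z_1$ plays the role of $\infty$, and the arguments are unchanged.

**The design.** Let $A$ be large and let $q\ge A^2$ be an integer. Put

$$b=\lceil q/A^2\rceil,\qquad \kappa=\frac1{Aq^2},\qquad \ell=\frac1{20qb}.$$

Between $y$ and a later time $z$, place $q$ disjoint *chains* one after another. Chain $i$ consists of $2b+1$ times, from $u_i$ to $v_i$. It is divided into $b$ *blocks* of three consecutive times, with adjacent blocks sharing an endpoint. The schedules are:

- $(y,u_i)$ and $(v_i,z)$, each with probability $w$, for $1\le i\le q$;
- $(t_0,t_1)$, $(t_1,t_2)$ and $(t_0,t_2)$, with probabilities $\kappa$, $2\kappa$ and $\kappa$, for each block $t_0<t_1<t_2$.

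Here $2qw+4qb\kappa=1$. Since $4qb\kappa\le8/A^3$, we have $1/4\le qw\le1/2$.

Call the cells of the first group of schedules *heavy*. In each block, call $(t_0,t_1]$, $(t_1,t_2]$ and $(t_0,t_2]$ *short*. Call the remaining cells of block schedules *light*. These three classes are disjoint.

Choose an absolutely continuous $F^\circ$, strictly increasing up to $z$, with $F^\circ(y)=1/5$, $F^\circ(z)=4/5$ and $F^\circ(u_i)=2/5+(i-1)/(5q)$. Let it increase by $\ell$ between consecutive times of a chain. Each chain, and each gap between chains, has mass $1/(10q)$.

Put $P^\circ(I)=F^\circ(I)k_\pi(I)$. The three short intervals of a block have probabilities $\kappa\ell\lambda^\circ$, where $\lambda^\circ=(1,2,2)$. The total short flows over its two halves are $\kappa p^\circ$, where $p^\circ=(2,3)$.

**One block.** Suppose instead that the short intervals have probabilities $\kappa\ell\lambda$ and that the total short flows over the two halves are $\kappa p$. Their individual flows have the form $\kappa(p_1-\theta,\ p_2-\theta,\ \theta)$. Additivity of $F$ requires

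$$\frac{\lambda_1}{p_1-\theta}+\frac{\lambda_2}{p_2-\theta}=\frac{\lambda_3}\theta=:s(\lambda,p).\tag{7}$$

For positive $\lambda$, this has a unique root $\theta\in(0,\min(p_1,p_2))$. The block has $F$-mass $\ell s(\lambda,p)$. The masses of its halves are $\ell$ times the two terms on the left.

Let $\mathcal K$ be the convex hull of $0$ and the closed ball of small radius $\delta$ around $\lambda^\circ$. The root $\theta$ is smooth, is homogeneous of degree zero in $\lambda$, and has positive derivatives in $p_1,p_2$. Thus, for $\lambda\in2\mathcal K\setminus\{0\}$ and $p$ near $p^\circ$,

$$\theta=1+O(\delta+|p-p^\circ|),\qquad -C\le\partial_{p_e}\log s\le-c\quad(e=1,2),\tag{8}$$

with absolute constants. For $\lambda=0$, set $\theta=1$ and $s=0$.

Write $s(\lambda)=s(\lambda,p^\circ)$ and $\alpha=(3\lambda_1,2\lambda_2,\lambda_3)$. Equation (7) is quadratic in $s$. On $2\mathcal K$ its solution is

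$$s(\lambda)=\frac{\alpha_1+\alpha_2+5\alpha_3+f}{12},$$

where $f\ge0$ and

$$\begin{aligned}f^2&=(\alpha_1+\alpha_2+\alpha_3)^2-4\alpha_2\alpha_3\\&=(\alpha_1+\alpha_2-\alpha_3)^2+4\alpha_1\alpha_3\\&=(\alpha_1-\alpha_2+\alpha_3)^2+4\alpha_1\alpha_2.\end{aligned}\tag{9}$$

In particular, $s(\lambda^\circ)=2$, and $s$ is homogeneous of degree one and strictly convex in $\lambda_3$.

**Lemma B.3.** *There are absolute constants $c,C>0$, and positive $\delta,\sigma_0,A_0$ depending only on $\gamma$, with the following property. Let $A\ge A_0$ and $|\sigma|\le\sigma_0$. Suppose $P:J\to[0,\infty)$ satisfies:*

1. *$|P/P^\circ-1|\le1/(A^2q)$ on heavy intervals, and $|P/P^\circ-1|\le A/q$ on light intervals;*
2. *on the short intervals of block $j$ of chain $i$, $P=\kappa\ell\lambda_{ij}$ with $\lambda_{ij}\in2\mathcal K$;*
3. *$\big|b^{-1}\sum_js(\lambda_{ij})-2-\sigma\big|\le1/A$ for every $i$.*

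*Let $Z=\sum_IP(I)$. Then $P(I)/Z=F(I)k(I)$ for an absolutely continuous CDF $F$ and a unit flow $k$ with $|k/k_\pi-1|\le\gamma$. Moreover,*

$$F(y)=\frac15-\frac{c_*\sigma+e_*}{Aq},\qquad c\le c_*\le C,\quad |e_*|\le \frac CA.\tag{10}$$

*Proof.* We find the values $x_t=F(t)$ at the visit times by Brouwer's theorem. Let $\mathcal X$ be the box in which $|x_t-F^\circ(t)|$ is at most

- $C_1/(Aq)$ for $t\in\{y,z\}$;
- $C_2/(Aq)$ at chain endpoints;
- $1/q$ at the other chain times.

The absolute constants $C_1,C_2$ are chosen in Step 3, and $A_0$ is chosen afterwards. We construct a continuous map $x\mapsto x'$ on $\mathcal X$.

*Step 1: flows along a chain.* Give each light interval $(l,r]$ the flow $P((l,r])/(x_r-x_l)$, with $x_0=0$ and $x_\infty=1$. This differs from $k_\pi$ by $O(\kappa A/q)$.

Let $\kappa\tau_i$ be a trial value for the net inflow from heavy intervals at $u_i$. Conservation along the chain determines the short flow over each half-block. It is $\kappa\tau_i$ plus the net light inflow at all chain times up to the left endpoint of that half-block. Since $bA/q\le2/A$, the resulting vectors are

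$$p_{ij}=p^\circ+(\tau_i,\tau_i)+O(1/A),$$

where the error does not depend on $\tau_i$. The flow left over at $v_i$ for heavy intervals is $\kappa\tau_i'$, with $\tau_i'=\tau_i+O(1/A)$.

*Step 2: the mass of a chain.* Choose $\tau_i$ so that

$$\ell\sum_js(\lambda_{ij},p_{ij})=x_{v_i}-x_{u_i}.$$

After division by $b\ell$, the right side is $2+O(1/A)$. At $\tau_i=0$, the left side is $2+\sigma+O(1/A)$. By (8), its logarithmic derivative in $\tau_i$ lies between two negative constants on a fixed neighborhood of zero. For small $\sigma_0$ and large $A_0$, there is therefore a unique solution in that neighborhood. It is continuous in $x$ and satisfies

$$\tau_i=c_i\sigma+O(1/A),\qquad c\le c_i\le C.\tag{11}$$

In particular, $|\tau_i|,|\tau_i'|\le1$.

At each inner chain time, define $x_t'$ by adding the successive half-block masses from (7) to $x_{u_i}$. These values are nondecreasing and lie in $[x_{u_i},x_{v_i}]$. Hence they satisfy the constraints of $\mathcal X$.

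*Step 3: heavy intervals.* Let $P_y$ be the total $P$-mass of the distinct cells of the schedules $(y,u_i)$. Define $P_z$ similarly for $(v_i,z)$. Put

$$x_y'=\frac{P((0,y])}{P_y+\kappa\sum_i\tau_i(1-x_{u_i})},\qquad 1-x_z'=\frac{P((z,\infty))}{P_z+\kappa\sum_i\tau_i'x_{v_i}}.\tag{12}$$

Condition 1 gives

$$P_y=qw\big(1+O(A^{-2}q^{-1})\big),\qquad P((0,y])=\tfrac15qw\big(1+O(A^{-2}q^{-1})\big),\tag{13}$$

and likewise at $z$. Since $q\kappa=1/(Aq)$ and $|\tau_i|,|\tau'_i|\le1$, the constraints at $y,z$ hold for an absolute $C_1$.

Define $x'_{u_i}\in(x_y,1)$ and $x'_{v_i}\in(0,x_z)$ as the unique roots of

$$\frac{P((y,u_i])}{x'_{u_i}-x_y}-\frac{P((u_i,\infty))}{1-x'_{u_i}}=\kappa\tau_i,\qquad \frac{P((v_i,z])}{x_z-x'_{v_i}}-\frac{P((0,v_i])}{x'_{v_i}}=\kappa\tau_i'.\tag{14}$$

After division by $w$, the left sides are monotone with slopes bounded away from zero. The residuals at $F^\circ(u_i)$ and $F^\circ(v_i)$ are $O((C_1+1)/(Aq))$. The remaining constraints thus hold for a constant $C_2$ that depends only on $C_1$.

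*Step 4: the fixed point.* The map has a fixed point $x$. Its coordinates are nondecreasing in time, since the reference gaps $1/(10q)$ exceed $2C_2/(Aq)$. Interpolate them by an absolutely continuous CDF $F$.

Let $\tilde k(I)=P(I)/F(I)$ on heavy and light intervals, and use the flows from (7) on short intervals. Then $P(I)=F(I)\tilde k(I)$ throughout $J$. Step 1 and (14) give conservation at all chain times.

To check conservation at $y$, put $T=\sum_i\tilde k((y,u_i])$. By (14),

$$P_y+\kappa\sum_i\tau_i(1-x_{u_i})=P((0,y])+(1-x_y)T.$$

Together with (12), this gives $T=P((0,y])/x_y=\tilde k((0,y])$. The calculation at $z$ is symmetric.

Thus $\sum_{I\ni t}\tilde k(I)$ is constant in $t$. Integrating against $F$ shows that the constant is $Z$, so $k=\tilde k/Z$ is a unit flow. We have $Z=1+O(1/A)$. By (8), (11) and the definition of $\mathcal X$,

$$k/k_\pi=1+O(\delta+\sigma_0+1/A),$$

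which gives the required closeness. Finally, (11)–(13) give (10). ∎

### B.3. Proofs of Theorem 4.2 and Corollary 4.3

Take

$$A=(\log n)^5,\qquad q=\lceil a\,n^{1/4}\log n\rceil,$$

where $a>0$ is a small constant, depending on $\gamma$, that is specified in Appendix B.4. There are $o(\sqrt n)$ visit times, and

$$\zeta:=n\kappa\ell\sim\frac{\log n}{20a^4}.$$

**Independent monitoring.** First let $K=2$. The intervals $(0,y]$, $(y,u_i]$ and $(u_i,\infty)$ are observed exactly for subjects whose first visit is $y$. Let $N_1$ count these subjects, and let $N_0$ count the observations $(0,y]$.

Under any $\gamma$-close independent mechanism, $N_1$ is binomial with success probability at least $1/8$. Given $N_1$, the count $N_0$ is binomial with parameters $N_1$ and $F(y)$. Hence $N_0/N_1$, with $0/0=0$, has expected error $O(n^{-1/2})$.

For $K>2$, use $(u_i,z_1]$ in place of $(u_i,\infty)$. If $F(z_1)>0$, the ratio estimates $F(y)/F(z_1)$ with expected error $O((nF(z_1))^{-1/2})$. Multiply it by the observed proportion of subjects with $Y\le z_1$. The resulting error is $O(n^{-1/2})$ uniformly in $F$. This argument works for every admissible $A,q$.

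**Two priors with matching moments.** Let $E_d$ be the best uniform approximation error of $s$ on $\mathcal K$ by polynomials of total degree at most $d$. We claim that $E_d\ge cd^{-4}$. Constants may now depend on $\gamma$.

Put $\Delta=(0,0,\delta)$. By strict convexity and homogeneity, the second difference of $s$ at $t\lambda^\circ$ with step $t\Delta$ equals $c_0t$ for $0<t\le1$, where $c_0>0$.

Markov's inequality on a convex body states that $\|\nabla g\|_{\mathcal K}\le C_{\mathcal K}d^2\|g\|_{\mathcal K}$ for polynomials $g$ of degree at most $d$ (Wilhelmsen, 1974). Apply it twice to a best approximant, whose norm is at most $2\|s\|_{\mathcal K}$. Its corresponding second difference is at most $Cd^4t^2$. Hence

$$4E_d\ge c_0t-Cd^4t^2.$$

Taking $t$ to be a small multiple of $d^{-4}$ proves the claim.

By Hahn–Banach duality, there are probability measures $\tilde\Pi_0,\tilde\Pi_1$ on $\mathcal K$ with equal moments through degree $d$ and

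$$\int s\,d\tilde\Pi_1-\int s\,d\tilde\Pi_0=2E_d.$$

Mix each in equal proportions with the point mass at $(2-\frac12\int s\,d\tilde\Pi_0)\lambda^\circ$. This point belongs to $2\mathcal K$, because $0\le s\le3$ on $\mathcal K$ for small $\delta$. If necessary, mix the second measure with the first to reduce the gap. We obtain priors $\Pi_0,\Pi_1$ on $2\mathcal K$ with equal moments through degree $d$ and

$$\int s\,d\Pi_0=2,\qquad\int s\,d\Pi_1=2+\sigma_1,\qquad \sigma_1=cd^{-4}.$$

Take $d=\lceil C_3\log n\rceil$, where $C_3$ is a sufficiently large constant.

**The targets are separated.** Under hypothesis $h\in\{0,1\}$, draw the $\lambda_{ij}$ independently from $\Pi_h$. Put $P=\kappa\ell\lambda_{ij}$ on short intervals and $P=P^\circ$ elsewhere.

By Hoeffding's inequality, condition 3 of Lemma B.3 holds with $\sigma=h\sigma_1$, except with probability at most $2q\exp(-cb/A^2)=o(1)$. On this event, the lemma and (3) realize $P/Z$ by a $\gamma$-close non-informative mechanism. Since $1/A=o(\sigma_1)$, equation (10) places $F(y)$ in two deterministic sets, one for each hypothesis, separated by at least

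$$\frac{c\sigma_1}{Aq}\ge c'n^{-1/4}(\log n)^{-10}.\tag{15}$$

**The samples are indistinguishable.** Give the statistician independent Poisson counts with means $2nP(I)$. Heavy and light counts have the same law under both hypotheses. In one block, the mean vector $\xi=2\zeta\lambda$ satisfies $|\xi|_1\le24\zeta$. For a count vector $m\in\mathbb Z_{\ge0}^3$, the mixed Poisson probability is

$$\sum_{j\ge0}\frac{(-1)^j}{j!\,m!}\,\mathbb E\big[|\xi|_1^j\,\xi^m\big].$$

Terms with $j+|m|_1\le d$ agree under the two priors. Summing the other terms in absolute value bounds the total variation for one block by

$$\sum_{j>d}\frac{(48\zeta)^j}{j!}\le\frac1n$$

when $C_3$ is large. The blocks are independent and number at most $\sqrt n$. The two laws of all counts are therefore within total variation $o(1)$.

For every realization of $P$ we have $Z\ge3/4$, so the total count is at least $n$ with probability $1-o(1)$, uniformly in $P$. On that event, drawing $n$ of the points without replacement gives an i.i.d. sample from $P/Z$. The mixture laws for samples of size $n$ are thus also within $o(1)$.

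Conditioning the priors on condition 3 changes these laws by $o(1)$. Recording schedules applies the same kernel under both hypotheses, by (3). An estimator with error below half the gap (15) would identify the hypothesis. Hence every estimator has at least that error with probability at least $1/2-o(1)$ under one of the priors. This proves Theorem 4.2.

For Corollary 4.3, recorded schedules allow us to use the proportion with $Y\le y$ among subjects whose first visit is $y$. Under independence its error is $O(n^{-1/2})$ uniformly over the model, and this order is necessary even without censoring. Under non-informative censoring, Theorem 4.1 gives the upper bound because $\hat F$ does not depend on $\pi$. Theorem 4.2 gives the lower bound. ∎

### B.4. Proof of Theorem 4.4

Take $F_n^\circ=F^\circ$. We apply Lemma B.3 to the empirical frequencies.

First let the counts be independent Poisson variables with means $nP^\circ(I)$, and let $P$ be the counts divided by $n$. Heavy means are at least $n/(20q)$. Light means are at least $\frac25n\kappa\ge8\zeta q^2/A^2$. The short means in each block are $\zeta\lambda^\circ$.

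Choose $a$ so small that $\zeta$ is a sufficiently large multiple of $\log n$. Chernoff bounds then show that, with probability $1-O(n^{-2})$, condition 1 holds and every $\lambda_{ij}$ is within $\delta$ of $\lambda^\circ$.

We next compute the bias of $s(\lambda_{ij})$. Let $\tilde s$ be a smooth, compactly supported function equal to $s$ on that ball. The coordinates of $\lambda_{ij}-\lambda^\circ$ are independent and centered. Coordinate $e$ has second, third and fourth moments

$$\frac{\lambda_e^\circ}{\zeta},\qquad\frac{\lambda_e^\circ}{\zeta^2},\qquad\frac{3(\lambda_e^\circ)^2}{\zeta^2}+\frac{\lambda_e^\circ}{\zeta^3}.$$

Write $\partial_e=\partial/\partial\lambda_e$, $\mathcal D_2=\sum_e\lambda_e\partial_e^2$ and $\mathcal D_3=\sum_e\lambda_e\partial_e^3$. Taylor's theorem gives

$$\mathbb E\,\tilde s(\lambda_{ij})=2+\frac{\mathcal D_2s}{2\zeta}+\frac1{\zeta^2}\Big(\frac16\mathcal D_3s+\frac18\sum_{e,e'}\lambda_e\lambda_{e'}\partial_e^2\partial_{e'}^2s\Big)+O(\zeta^{-5/2}),$$

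with coefficients evaluated at $\lambda^\circ$. Differentiating the three expressions in (9) yields

$$\mathcal D_2f=\frac{4\alpha_1\alpha_2\alpha_3(-3+2+1)}{f^3}=0,\qquad \mathcal D_3f=\frac{12\alpha_1\alpha_2\alpha_3(4\alpha_1+6\alpha_2+12\alpha_3)}{f^5}.$$

Thus $\mathcal D_2s$ vanishes identically near $\lambda^\circ$. Applying $\mathcal D_2$ again shows that the double sum above equals $-2\mathcal D_3s$. The coefficient of $\zeta^{-2}$ is therefore $-\mathcal D_3s/12=-\mathcal D_3f/144$. At $\lambda^\circ$ we have $\alpha=(3,4,2)$ and $f=7$, so

$$\sigma:=\mathbb E\,\tilde s(\lambda_{ij})-2=-\frac{120}{7^5}\,\zeta^{-2}+O(\zeta^{-5/2}).$$

Hoeffding's inequality for $\tilde s$ shows that all three conditions of Lemma B.3 hold with this $\sigma$, with probability $1-O(n^{-2})$.

The total Poisson count equals $n$ with probability at least $1/(e\sqrt n)$. Conditioning on this event gives the original sampling model, in which the conditions therefore hold with probability $1-O(n^{-3/2})$.

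The lemma factors the empirical law as $F(I)k(I)$. By (2), every minimizer of the empirical score agrees with this $F$ on all observed intervals, including $(0,y]$. Since $-\sigma$ has order $(\log n)^{-2}$ and $1/A=o(|\sigma|)$, equation (10) gives

$$\hat F(y)-\frac15\ge\frac{c|\sigma|}{Aq}\ge c'n^{-1/4}(\log n)^{-8}.\qquad∎$$

### B.5. Proof of Theorem 5.2

Fix $\Delta=(0,0,t)$, with $0<t\le\delta$ so small that

$$\sigma:=\tfrac12\big(s(\lambda^\circ+\Delta)+s(\lambda^\circ-\Delta)\big)-2\in(0,\sigma_0].$$

Choose a constant $A\ge A_0$ so large that $|e_*|\le c_*\sigma/2$ in (10). Use the design of Appendix B.2 with $q=\lceil C_4n^{1/3}\rceil$, and put $G=F^\circ$. The bound on $\varepsilon_{\rm ind}$ was proved in Appendix B.3.

Under the null, the observed law is $P^\circ$. For the alternative, let the $\lambda_{ij}=\lambda^\circ\pm\Delta$ have independent uniform signs, and keep $P=P^\circ$ elsewhere. By Hoeffding's inequality, Lemma B.3 applies with probability $1-o(1)$. It gives a $\gamma$-close non-informative mechanism with $|F(y)-G(y)|\ge cn^{-1/3}$.

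Consider Poisson counts with means $2nP(I)$, and again put $\zeta=n\kappa\ell\le nA/(20q^4)$. In each block only the third mean changes, from $4\zeta$ to $4\zeta\pm2\zeta t$. The second moment of the mixture likelihood ratio under the null is

$$\cosh(\zeta t^2)^{qb}\le\exp(qb\,\zeta^2t^4/2)\le\exp(Cn^2/q^6).$$

For large $C_4$, the total variation distance is at most $0.05$. As in Appendix B.3, passing to $n$ observations, conditioning the prior and recording schedules add only $o(1)$.

The test therefore accepts with average probability at least $0.85-o(1)$ over the alternatives. For large $n$, one of them is accepted with probability at least $0.8$. ∎
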